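# The Price of Iterating: Tight Sample Complexity of Likelihood-based IMPL for Parameterized BBOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-IMPL solver of Hu and Li learns a minimization policy for a family of black-box optimization (BBO) problems by reweighting and refitting a generative model $H$ times. Its guarantee assumes that the model class fits every reweighted iterate. We determine the cost of weakening this assumption, for the maximum-likelihood form of the algorithm. We consider Lipschitz objectives in fixed dimension $d$, with minimum zero and non-degenerate level sets, and classes of complexity polynomial in $H$. The accuracy $\alpha$ tends to zero, the total tilt is $\alpha^{-1-o(1)}$, and the average error level is $\delta\le cH^{-5}$. If the class is closed under reweighting, then $\alpha^{-d-o(1)}/\delta$ samples per round are necessary and sufficient, up to a polynomial in $H$. If it is convex and only contains the ideal Gibbs policies, the exponent $d$ becomes $(1+o(1))\,d\,(1+\frac12+\dots+\frac1H)$ for $H=O(\log^2(1/\alpha))$. For $H\ge\log^4(1/\alpha)$ the sample complexity is $e^{\Theta(\sqrt H)}/\delta$. Iterating can therefore be superpolynomially worse than reweighting once.

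## I. Introduction

A generative model can be turned into an optimizer by repeating one step: draw samples, weight them by $e^{-\lambda f}$, and refit. Hu and Li [1] apply this to a parameterized family $f(x;\xi)$, with one conditional diffusion model shared by all instances $\xi$. They call the scheme Iterative Minimization Policy Learning (IMPL), and its diffusion implementation D-IMPL. The total tilt $\Lambda=\lambda H$ is spread over $H$ rounds so that each round has milder weights.

To put mass $1-\delta$ on $\alpha$-minimizers, their theorem asks for a first batch of order $H^2(\alpha^d\delta)^{-(6-4/H)}$ at the smallest admissible $\Lambda$, up to logarithms and model constants. It assumes that the class approximates the tilt of whichever policy was learned in the previous round. This is a *closure* condition. One would prefer to assume only *realizability*, meaning that the class contains the ideal policies. We ask how far the sample size can be reduced, and whether closure can be replaced by realizability.

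We answer both questions for the likelihood form of D-IMPL, in the regime of Theorem 5. Write $\mathcal H_H=1+\frac12+\dots+\frac1H$.

- Under closure, the batch size can be reduced to $H^{O(1)}\alpha^{-d-o(1)}/\delta$, and order $\alpha^{-d}/\delta$ is necessary.
- For convex realizable classes and $H=O(\log^2(1/\alpha))$, it is $\alpha^{-(1+o(1))d\mathcal H_H}/\delta$. The harmonic number comes from sharing the model, which lets an error move to whichever instance is about to amplify it most.
- For convex realizable classes and all $H$, the batch size $N^\star$ satisfies $\log(\delta N^\star)=\Theta(d\mathcal H_H\log(1/\alpha)+\sqrt H)$. The second term already occurs with a single instance.

In our hard examples every round solves a convex program exactly, and with infinite data the algorithm would follow the ideal path. The failures are caused entirely by sampling error.

Section II fixes the setting. Section III presents the two examples, and Section IV gives the matching upper bounds. Proofs are in the Appendix.

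### A. Related Work

The likelihood form of IMPL is reward-weighted regression [2]. Its convergence with exact updates is studied in [3], [4], and the estimate in Lemma 1 also appears in the single-period analysis of [4]. Chemaou et al. [5] bound error propagation in iterative tilting of diffusion models. They take the accuracy of each round as given and leave the sample complexity open.

Closure conditions for policy mirror descent are examined in [6]. Li, Zhang and Jiang [7] show that parameter sharing can defeat such updates under a shift in the context distribution; our setting has no such shift. Error amplification under realizability alone is well known for value functions [8]. Closest in spirit to our examples, Barzilai and Shamir [9] construct non-smooth families on which iterated maximum likelihood collapses, without reweighting or convexity. We know of no earlier matching bounds for iterated reweighting over convex classes.

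Our upper bounds adapt three known tools: the telescoping argument of [1], the four-point property of convex likelihood projections [10], and exponential bounds for likelihood ratios [11].

## II. Settings

Instances $\xi\in\Xi$ are drawn from a distribution $\rho$. Each has a compact feasible set $\mathcal X(\xi)\subset\mathbb R^d$ of positive volume, with uniform density $\pi_0(\cdot|\xi)$. Fix $C_0\in(0,1/4]$, and let $\lambda\ge1$ and $\alpha\le1/4$.

**Assumption 1 (Objective).** Each $f(\cdot;\xi)$ is 1-Lipschitz with minimum $0$ on $\mathcal X(\xi)$, and $\pi_0(f\le a\,|\,\xi)\ge C_0a^d$ for $0<a\le1$.

The volume bound is the level-set estimate used in [1]. On the unit cube it follows from the Lipschitz property, with $C_0$ depending on $d$. Normalizing the minimum only strengthens the lower bounds, but it is a restriction in the upper bounds.

### A. Minimization Policies

A policy is a conditional density $\pi(x|\xi)$. With $w=e^{-\lambda f}$, define the Gibbs policies and the error by
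$$\pi_h^\star=\frac{\pi_0w^h}{\mathcal Z_h},\qquad \mathcal Z_h(\xi)=\int\pi_0w^h\,dx,\qquad \mathrm{err}(\pi)=\mathbb E_{\xi\sim\rho}\,\pi(f>\alpha\,|\,\xi).$$
If $\mathrm{err}(\pi)>\delta$, the requirement of [1] that every instance have error at most $\delta$ also fails. As in [1], $\mathrm{err}(\pi_H^\star)\le e^{-\Lambda\alpha/2}/(C_0(\alpha/2)^d)$. This is at most $\delta/6$ when
$$\Lambda\ge\frac2\alpha\Big(d\log\frac2\alpha+\log\frac6{C_0\delta}\Big).\tag{1}$$

### B. The Likelihood Form of D-IMPL

In round $h=1,\dots,H$, draw $N\ge2$ independent pairs $\xi_i\sim\rho$, $x_i\sim\pi_{h-1}(\cdot|\xi_i)$, and set
$$\pi_h\in\arg\max_{\pi\in\mathcal F}\ \sum_{i=1}^N w(x_i;\xi_i)\log\pi(x_i|\xi_i).\tag{2}$$
We assume that a maximizer exists, and allow any measurable tie-breaking rule.

To relate (2) to diffusion training, let $X_t=e^{-t}x+\sigma_t\omega$, where $\sigma_t^2=1-e^{-2t}$ and $\omega$ is standard Gaussian. Let $\pi^{(t)}$ be the density $\pi$ noised in the same way. De Bruijn's identity gives (see [12], [13])
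$$\int_{t_0}^\infty\mathbb E\big\|\nabla\log\pi^{(t)}(X_t)+\omega/\sigma_t\big\|^2dt=c(t_0)-\mathbb E\log\pi^{(t_0)}(X_{t_0}),$$
where $c(t_0)$ does not depend on $\pi$. Letting $t_0\to0$ shows that (2) is the weighted denoising loss of [1] when one density serves all noise levels and time is continuous. All our theorems concern (2), with exact sampling.

### C. Hypothesis Classes

**Assumption 2 (Complexity $p$).** For every integer $n\ge2$ there are at most $n^p$ strictly positive functions, called brackets, such that each $\pi\in\mathcal F$ has a bracket $\bar\pi\ge\pi$ with $\mathbb E_\rho\int(\bar\pi-\pi)\,dx\le1/n$.

Suppose the policies are mixtures of $D$ fixed densities, counted over all instances. Rounding each weight up to a positive multiple of $1/(Dn)$ gives $p=D(1+\log_2D)$. Our examples have $D\le10H^2$, so they satisfy Assumption 2 with $p=50H^3$.

The class is **realizable** if it contains $\pi_1^\star,\dots,\pi_H^\star$. It is **closed** if it almost surely contains the tilted iterate $\nu_h\propto\pi_{h-1}w$ for every $h$. It is **convex** if it is a convex set of densities.

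## III. Example Design

### A. A Relay Across Instances

The first example has instances whose minimizers take over at different rounds $T_j$. Each minimizer set contains a thin *sliver*. Excess mass in sliver $j$ grows until round $T_j$. A linear constraint then forces mass into the next sliver, where it grows again.

Fix an integer $q\ge4$ and let $H\ge2$. Define $0=T_0<T_1<\dots<T_m=H$ backwards, by $T_{m-1}=H-1$ and $T_{j-1}=T_j-\lceil T_j/q\rceil$ for $j<m$. This gives $T_1=1$. Put
$$r=\frac{2d^2\log\lambda}{\lambda},\quad v=r^d,\quad \Delta_j=\frac{\log(1/v)}{\lambda T_j}\le\frac r{2d},\quad b_j=v^{-1/T_j},\quad g_j=b_j^{T_j-T_{j-1}}.$$
The instances are $j=1,\dots,m$, each on $[0,1]^d$, with
$$f(x;j)=\min\{\Delta_j,(\|x\|_\infty-r)_+\}+\mathbf 1\{j=m\}\,(x_1-\tfrac12)_+.$$
For large $\lambda$ the two terms vary on disjoint regions and $f\le\|x\|_\infty$. Hence Assumption 1 holds.

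**Sizes.** With $K=10^{10}H^2$ and $\tau=1/(200H)$, set
$$E_j=\frac{g_1\cdots g_j}{4K^{j-1}},\qquad N=\Big\lfloor\frac{E_m}{2\delta}\Big\rfloor,\qquad \rho_m=\frac{2E_m}N,\qquad \rho_j=\frac{1-\rho_m}{m-1}\ \ (j<m),$$
$$\kappa_j=\frac{E_j}{N\rho_j},\qquad s_j=\kappa_j\min\{1,\,21b_j/g_j\}.$$
In particular $\kappa_m=s_m=1/2$. The proof shows that $\kappa_j\le1/4$ for $j<m$.

**Cells.** Partition the cube of instance $j$ as follows.

- For $j<m$, the sliver $S_j$ is a box of volume $\kappa_jv$ inside $[0,r]^d$, and $Q_j=\emptyset$.
- For $j=m$, let $S_m=\{x_1>3/4\}$ and $Q_m=\{1/2<x_1\le3/4\}$.
- Let $A_j=[0,r]^d\setminus S_j$ and $R_j=[0,r+\Delta_j]^d\setminus[0,r]^d$.
- The remainder is the plateau $P_j$, where $w=1/b_j$.

**Class.** On each cell, a policy in $\mathcal F$ is a nonnegative combination of $w^0,\dots,w^H$. The masses $u_j=\pi(S_j|j)$ must satisfy $u_m\le1/2$ and
$$u_j\le(1+\tau)\kappa_j,\qquad u_{j+1}\ge s_{j+1}\frac{u_j-\kappa_j}{\tau\kappa_j}\qquad(j<m).\tag{3}$$
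This class is a polytope. It is realizable, because every Gibbs policy has $u_j\le\kappa_j$ for $j<m$ and $u_m\le1/4$.

**Theorem 1 (Harmonic Lower Bound).** *Fix $d\ge1$ and $q\ge4$. Let $\Lambda$ be sufficiently large, $2\le H\le\log^4\Lambda$, and $\delta\le10^{-12}H^{-3}$. Then the example has*
$$N\ge\Lambda^{(1-2/q)d\mathcal H_H}/\delta\quad\text{and}\quad\rho_m\ge4\delta.$$
*With probability at least $1/5$, we have $\pi_H(f>1/4\,|\,m)\ge1/2$, and hence $\mathrm{err}(\pi_H)\ge2\delta$. If $H$ is fixed, the same holds for every $\delta\le1/16$.*

*Proof.* See Appendix B. ∎

The failure is triggered by a single sample landing in $S_1$ in the first round.

### B. A Cascade of Extinctions

The second example uses the fact that a cell of mass zero is never sampled again. Once one small cell has died, the class penalizes a cell twice as large until it dies too. Three large cells act as a clock that switches on one penalty at a time. Set
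$$m=\lfloor\sqrt H/35\rfloor,\quad k=50m,\quad N=\Big\lfloor\frac{2^m}{4000\delta}\Big\rfloor,\quad\kappa_j=\frac{2^j}{100N},$$
$$h_j=H-24k(m-j),\qquad t_h=e^{-h/H}.$$

There is one instance. Its feasible set consists of five cubes at mutual distance at least 5. The cubes $G_0,G_1,G_2$ have volume 1, and $f=i/\Lambda$ on $G_i$. The other two are cut into slabs $U_1,\dots,U_m$ and $Y_1,\dots,Y_m$, where $U_j$ and $Y_j$ have volume $\kappa_j$. We take $f=0$ on the $U_j$ and $f=5$ on the $Y_j$. For small $\delta$ at least a quarter of the volume has $f=0$, so Assumption 1 holds.

Policies in $\mathcal F$ are constant on each cell, with masses $c_i,u_j,y_j$. Put $u_{m+1}=0$ and
$$\ell_j(c)=\Big(\frac H{2k}\Big)^2\big(c_2-2t_{h_j}c_1+t_{h_j}^2c_0\big)-2c_0.$$
For $1\le j\le m$ we impose two *caps* and one *link*:
$$u_j\le\kappa_j,\qquad y_j\le\kappa_j,\qquad u_{j+1}\le4u_j+8y_j+\kappa_j\ell_j(c).\tag{4}$$
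The policy $\pi^\star_h$ has $c_i=c_0t_h^i$, $u_j=\kappa_jc_0$, $y_j\le\kappa_j$ and $\ell_j\ge-2c_0$. So this polytope is also realizable.

**Theorem 2 (Stretched-Exponential Lower Bound).** *Let $H$ exceed an absolute constant, and let $d\ge1$, $\lambda\ge1$ and $\delta\le H^{-5}$. Then $N\ge e^{\sqrt H/60}/\delta$, and $\mathrm{err}(\pi_H)>\delta$ with probability at least $0.9$.*

*Proof.* See Appendix C. ∎

## IV. Theoretical Analysis

We now show that these two mechanisms account for the worst case. For $\gamma\in(0,1)$, define
$$M=\frac{e\Lambda^d}{C_0},\qquad\varepsilon_N=\frac{p\log N+\log(H/\gamma)+1}N.$$

**Theorem 3 (Closed Classes).** *Under Assumptions 1 and 2, if $\mathcal F$ is closed, then with probability at least $1-\gamma$,*
$$\mathrm{err}(\pi_H)\le2\,\mathrm{err}(\pi_H^\star)+48H^2M\varepsilon_N.$$

*Proof.* See Appendix D. ∎

**Theorem 4 (Convex Realizable Classes).** *Under Assumptions 1 and 2, if $\mathcal F$ is convex and realizable, then with probability at least $1-\gamma$,*
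$$\mathrm{err}(\pi_H)\le3\,\mathrm{err}(\pi_H^\star)+3He^{2+2\sqrt H}M^{\min\{\mathcal H_H,|\Xi|\}}\varepsilon_N.$$

*Proof.* See Appendix E. ∎

Let $N^\star$ be the least $n$ such that every batch size $N\ge n$ gives $\mathrm{err}(\pi_H)\le\delta$ with probability at least $0.9$. This is required for all families satisfying Assumption 1, all convex realizable classes of complexity $50H^3$, and all tie-breaking rules. Define $N^\star_{\rm cl}$ in the same way for closed classes.

**Theorem 5 (Sample Complexity).** *Fix $d$ and $C_0$, and let $\alpha\to0$. Suppose that $\lambda\ge1$, that $\Lambda=\alpha^{-1-o(1)}$ satisfies (1), and that $\delta\le10^{-12}H^{-5}$. Then*
$$\Omega(\alpha^{-d})\le\delta N^\star_{\rm cl}\le H^{O(1)}\alpha^{-d-o(1)},$$
$$\log(\delta N^\star)=\Theta\big(d\,\mathcal H_H\log(1/\alpha)+\sqrt H\big).$$
*If moreover $H=O(\log^2(1/\alpha))$, then $\delta N^\star=\alpha^{-(1+o(1))d\mathcal H_H}$.*

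*Proof.* See Appendix F. ∎

| Rounds $H$ | $\delta N^\star$ |
|---|---|
| 1 | $\alpha^{-d+o(1)}$ |
| 2 | $\alpha^{-3d/2+o(1)}$ |
| 3 | $\alpha^{-11d/6+o(1)}$ |
| $\Theta(\log(1/\alpha))$ | $\alpha^{-(d+o(1))\log\log(1/\alpha)}$ |
| at least $\log^4(1/\alpha)$ | $e^{\Theta(\sqrt H)}$ |

*Table I. Batch sizes for convex realizable classes, in the regime of Theorem 5.*

**Remark.** For one instance and $H=o(\log^2(1/\alpha))$, Theorem 4 gives the exponent $d$, so the harmonic factor is a cost of amortization. Theorem 4 also applies to a single round with step $\Lambda$. In the regime of Theorem 5, both hard examples are therefore solved, with the same classes, from $H^{O(1)}\alpha^{-d-o(1)}/\delta$ samples.

## V. Conclusion

For the likelihood form of D-IMPL, closure permits a batch size close to $\alpha^{-d}/\delta$. Replacing closure by convexity and realizability multiplies the exponent by a harmonic number, and costs $e^{\Theta(\sqrt H)}$ over many rounds.

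The lower bounds concern this algorithm, on classes designed for the given $\lambda,H,\delta$. They do not contradict [1], whose approximation assumption they drop. We have not treated discretized score matching with separate parameters at each noise level. The constant in front of $\sqrt H$, which lies between $1/60$ and $2$, remains open.

## Appendix

### A. Notations and a Technical Lemma

Write $\|g\|^2=\mathbb E_\rho\int g^2dx$, and let $\mathbb E_\pi$ denote expectation over $\xi\sim\rho$, $x\sim\pi(\cdot|\xi)$. Integrating $a^2\le2b^2+2(a-b)^2$ over $\{f>\alpha\}$ gives
$$\mathrm{err}(\pi)\le2\,\mathrm{err}(\pi')+2\|\sqrt\pi-\sqrt{\pi'}\|^2.\tag{5}$$
We also use the standard bound $\|\sqrt\pi-\sqrt{\pi'}\|^2\le\mathbb E_\rho\, d_{\rm KL}(\pi'\|\pi)$.

**Lemma 1.** *Under Assumption 1, $\mathcal Z_h(\xi)\ge1/M$ for $h\le H$. Moreover, $M_h:=\sup_\xi\mathcal Z_{h-1}/\mathcal Z_h\ge1$ satisfies $\prod_{h\le H}M_h\le M^{\min\{\mathcal H_H,|\Xi|\}}$.*

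*Proof.* Integrating over $\{f\le1/\Lambda\}$ gives the first claim. Jensen's inequality gives $\mathcal Z_{h-1}\le\mathcal Z_h^{(h-1)/h}$, so $M_h\le M^{1/h}$. For finite $\Xi$, bound each supremum by the product over $\xi$ and telescope in $h$. ∎

### B. Proof of Theorem 1

The proof has four steps. We check the sizes, control the cells outside the slivers, analyze one fitting step, and then follow the excess mass along the relay.

**Step 1: Sizes.** Let $\theta_j=1-T_{j-1}/T_j$, so that $g_j=v^{-\theta_j}$. Every integer $h\in(T_{j-1},T_j]$ satisfies $(1-1/q)T_j\le h\le T_j$. Therefore
$$(1-1/q)\mathcal H_H\le\sum_j\theta_j\le\mathcal H_H.$$
Since $\theta_j\ge1/q$ for $j<m$, we get $m-1\le q\mathcal H_H$. Also $v=\Lambda^{-d+o(1)}$ and $K=v^{-o(1)}$. It follows that
$$E_m\ge v^{-(1-1/q-o(1))\mathcal H_H}\ge v^{-9/8+o(1)},\qquad \frac1{4v}=E_1\le\dots\le E_{m-1}=\frac{KE_m}{g_m}.$$
This proves the bound on $N$. It also gives $4\delta\le\rho_m\le8\delta\le1/2$, and $\rho_j\ge1/(2H)$ for $j<m$. For such $j$,
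$$\kappa_j\le8HK\delta/g_m\le1/4.$$
The last inequality holds if $\delta\le10^{-12}H^{-3}$. It also holds for fixed $H$, since then $g_m=v^{-1/H}\to\infty$.

Put $\phi_j=KH/(N\rho_j)$. We have $N\rho_j\ge E_m/H$ for all $j$, and $N\rho_js_j\ge E_{j-1}/K\ge E_1/K$ for $j\ge2$. So for large $\Lambda$,
$$\phi_j\le v/100,\qquad \phi_1\le\kappa_1,\qquad\phi_j\le s_j\le\kappa_j\quad(j\ge2).\tag{6}$$

**Step 2: Outside the slivers.** For a cell $C$ of instance $j$, let $k_h(C)$ be the number of round-$h$ samples in it, divided by $N\rho_j$. Let $n_h(C)$ be their total weight, divided by $N\rho_j$. With $\eta=1/(1000H)$, let $\mathcal G$ be the event that
$$|k_h(C)-\pi_{h-1}(C|j)|\le\eta\max\{\pi_{h-1}(C|j),\phi_j\}\quad\text{for all }h,j,C.$$
By Bernstein's inequality, applied conditionally on the past, $\mathcal G$ fails with probability at most $10H^2e^{-\eta^2KH/3}<0.01$.

For a fixed instance we drop the index $j$ and write
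$$B_h=\sum_{C\ne S}n_h(C),\qquad W_h=B_h+n_h(S),\qquad\hat u_h=n_h(S)/W_h.$$
The objective (2) splits into terms for the cell masses and terms for the shapes within cells. The shapes can be chosen independently of the masses, and only the masses $u_j$ are constrained. Hence, whenever $B_h>0$, the masses of the cells $C\ne S$ are proportional to $n_h(C)$.

**Lemma 2.** *On $\mathcal G$, the following hold for instance $j$.*

*(a) $\pi_h(P)\ge1/20$ for $0\le h\le T_j$, and $B_h\le9/b$ for $1\le h\le T_j$.*

*(b) If $j<m$, $h\le T_j+1$ and $\pi_{h-1}(S)\ge\phi$, then $\hat u_h\ge(1+2\tau)\pi_{h-1}(S)$.*

*(c) If $j<m$, then $W_{T_j+1}\ge1/50$.*

*Proof.* Let $o_h(C)=\pi_h(C)/\pi_h(P)$. We show by induction on $h\le T_j$ that
$$o_h(A),\,o_h(R)\le3e^{3\eta h}vb^h,\qquad o_h(Q)\le e^{3\eta h},\qquad o_h(A)\ge\tfrac12e^{-3\eta h}vb^h.\tag{7}$$
At $h=0$ this follows from the volumes $|P|\ge1/3$, $|R|\le0.65v$, $|Q|\le1/4$ and $3v/4\le|A|\le v$.

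Whenever (7) holds, we have $\sum_{C\ne S}o_h(C)\le8.1$, since $vb^h\le1$ and $e^{3\eta h}\le1.01$. As $\pi_h(S)\le1/2$, this gives $\pi_h(P)\ge1/20$.

For the induction step, note that $o_h(C)=b\,n_h(C)/k_h(P)$ for $C\ne S$. The weight is $1$ on $A$, at most $1$ on $R$, and at most $1/b$ on $Q$. By (6), each bound in (7) at time $h-1$, multiplied by $\pi_{h-1}(P)$, exceeds $\phi$. Sampling therefore worsens these bounds by a factor of at most $(1+\eta)/(1-\eta)\le e^{3\eta}$. This proves (7). Then $B_h\le8.1\,k_h(P)/b\le9/b$, which completes (a).

For (b), use $1-1/b\ge1/(2H)$ to obtain
$$W_h\le\sum_Ck_h(C)-\Big(1-\frac1b\Big)k_h(P)\le1+4\eta-\frac{0.99}{40H}\le1-\frac1{50H}.$$
Together with $n_h(S)\ge(1-\eta)\pi_{h-1}(S)$, this gives (b).

For (c), (7) yields $W_{T_j+1}\ge(1-\eta)\pi_{T_j}(A)\ge0.99^2/40>1/50$. ∎

**Step 3: One fitting step.** Fix a round, and now index $B,W,\hat u$ by instance. The sliver masses maximize
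$$\sum_j\rho_j\big[n(S_j)\log u_j+B_j\log(1-u_j)\big]$$
subject to (3) and $u_m\le1/2$.

**Lemma 3.** *Let $j<m$ and $W_j>0$.*

*(a) $u_j\ge\min\{\hat u_j,\kappa_j\}$.*

*(b) If $\hat u_j\ge(1+2\tau)\kappa_j$ and $\tau^2\kappa_j\rho_jW_j>4s_{j+1}\rho_{j+1}B_{j+1}$, then $u_{j+1}\ge s_{j+1}$.*

*Proof.* The derivative in $u_j$ is $\rho_jW_j(\hat u_j-u_j)/(u_j(1-u_j))$. If (a) failed, a small increase of $u_j$ would be feasible and would improve the objective.

For (b), suppose $u_{j+1}<s_{j+1}$. Then (3) gives $u_j<(1+\tau)\kappa_j$. Increase $u_j$ at speed $\tau\kappa_j$ and $u_{j+1}$ at speed $s_{j+1}$. This is feasible for a short time, because $s_{j+1}\le\kappa_{j+1}$. The objective changes at rate at least
$$\rho_jW_j\frac{\tau}{1+\tau}\,\tau\kappa_j-2\rho_{j+1}B_{j+1}s_{j+1}>0,$$
which contradicts optimality. ∎

**Step 4: The relay.** The expected number of first-round samples in $S_1$ is $E_1v=1/4$. So with probability at least $1-e^{-1/4}-0.01>1/5$, there is such a sample and $\mathcal G$ holds. We work on this event and prove three claims.

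*Start: $u_1\ge\kappa_1$ after round $T_1=1$.* In this round $n(S_1)\ge1/(N\rho_1)=4v\kappa_1$. The other cells of instance 1 have total weight at most $(2.65+3\eta)v\le3v$. Hence
$$\frac{\hat u_1}{1-\hat u_1}\ge\frac{4\kappa_1}3\ge\frac{\kappa_1}{1-\kappa_1},$$
and Lemma 3(a) applies.

*Transfer: if $j<m$ and $u_j\ge\kappa_j$ after round $T_j$, then $u_{j+1}\ge s_{j+1}$ after round $T_j+1$.* In round $T_j+1\le T_{j+1}$, Lemma 2 gives $\hat u_j\ge(1+2\tau)\kappa_j$ and
$$\tau^2\kappa_j\rho_jW_j\ge\frac{E_j}{2\cdot10^6H^2N},\qquad 4s_{j+1}\rho_{j+1}B_{j+1}\le\frac{756E_{j+1}}{g_{j+1}N}=\frac{756E_j}{KN}.$$
So Lemma 3(b) applies.

*Growth: if $1<j<m$ and $u_j\ge s_j$ after round $T_{j-1}+1$, then $u_j\ge\kappa_j$ after round $T_j$.* By (6) and Lemmas 2(b) and 3(a), $\min\{u_j,\kappa_j\}$ does not decrease during these rounds. Suppose the claim fails. Then $u_j<\kappa_j$ throughout, so $s_j=21\kappa_jb_j/g_j$ and $u_j\ge\hat u_j$ in each round. Consequently
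$$o_h(S)\ge\frac{n_h(S)}{n_h(P)}\ge e^{-3\eta}b_j\,o_{h-1}(S)\qquad(T_{j-1}+1<h\le T_j).$$
Thus $o_{T_j}(S)\ge0.99\,s_jg_j/b_j>20\kappa_j$. Lemma 2(a) now gives $u_j>\kappa_j$, a contradiction.

By induction, $u_m\ge s_m=1/2$ after round $T_{m-1}+1=H$. Since $f>1/4$ on $S_m$, the theorem follows. ∎

### C. Proof of Theorem 2

We show that the clock keeps time, derive the optimality conditions, and then follow the extinctions. Throughout, $H$ is large and implied constants are absolute. The bound on $N$ is immediate, and $40\delta\le\kappa_m\le80\delta$. Let $I_j=(h_j-k,h_j]$. These windows are disjoint, and $h_1-k\ge1$.

Let $n(C)$ be the total weight of a round's samples in $C$, divided by $N$. Let $\mathcal G_h$ be the event that, in each of the first $h$ rounds, the fraction of samples in each $G_i$ is within $H^{-3}$ of its probability. Hoeffding's inequality gives $\mathbb P(\mathcal G_H)\ge0.99$.

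**Step 1: The clock.** We claim that on $\mathcal G_h$, the policy $\pi_h$ satisfies
$$\log(c_i/c_0)=-ih/H+O(hH^{-5/2})\qquad(i=1,2).\tag{8}$$
Since $(H/2k)^2=O(H)$, any positive vector satisfying (8) has
$$\ell_j(c)=c_0\big[(H/2k)^2(t_h-t_{h_j})^2-2+o(1)\big].\tag{9}$$

The claim is clear for $h=0$; assume it for $h-1$. The slabs have total mass at most $s:=2\sum_j\kappa_j=O(H^{-5})$, so each clock cell has mass at least $1/30$ under $\pi_{h-1}$. Let $\hat c$ be the probability vector proportional to $(n(G_i))_i$ in round $h$. Its log-ratios equal those of $\pi_{h-1}$ plus $-i/H+O(H^{-3})$.

By (9), the policy with $u_j=y_j=\kappa_j$ and clock masses $(1-s)\hat c$ is feasible. It maximizes all the slab terms of the likelihood, so the clock terms of $\pi_h$ are at least as large as its own. For $\bar c=c/\sum_ic_i$ this gives
$$d_{\rm KL}(\hat c\,\|\,\bar c)\le-\log(1-s)=O(H^{-5}).$$
Pinsker's inequality gives $\|\hat c-\bar c\|_1=O(H^{-5/2})$, which proves (8).

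In particular $c_0\ge1/4$. For $h\in I_j$ we have $|t_h-t_{h_j}|\le k/H$ and, if $j<m$, $|t_h-t_{h_{j+1}}|\ge24k/(eH)$. So on $\mathcal G_h$, (9) gives $\ell_j\ge-3$ for every $j$, and
$$\ell_j\le-\tfrac14\quad(h\in I_j),\qquad\ell_{j+1}>2\quad(h\in I_j,\ j<m).\tag{10}$$

**Step 2: Optimality conditions.** Work on $\mathcal G_h$. All constraints are linear, so Lagrange multipliers exist. Denote them by $\mu$ for the total mass, $\eta_j\ge0$ for the links, and $\chi_j,\chi_j'\ge0$ for the caps. With $\eta_0=0$, they satisfy
$$n(U_j)=u_j(\mu-4\eta_j+\eta_{j-1}+\chi_j),\qquad n(Y_j)=y_j(\mu-8\eta_j+\chi_j'),\tag{11}$$
$$\sum_in(G_i)=\mu\sum_ic_i-\sum_j\eta_j\kappa_j\ell_j(c),\tag{12}$$
and both factors in parentheses in (11) are nonnegative.

If $\eta_j>0$, link $j$ is tight, so $8y_j\le5\kappa_j$. Then $\chi_j'=0$, and hence $\eta_j\le\mu/8$. The left side of (12) is $1-o(1)$, so $\mu>0$. The right side is then at most $\mu(1+\kappa_m)$, so $\mu\ge0.99$.

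The first factor in (11) is therefore at least $\mu/2>0$. A slab $U_j$ that receives no sample gets mass zero, and on $\mathcal G_H$ it keeps mass zero in all later rounds.

**Step 3: Extinctions.** Suppose that $h\in I_j$ and $u_j=0$. By (4) and (10),
$$y_j\ge\kappa_j/32.\tag{13}$$
If $j<m$, link $j+1$ is slack by (10), so $\eta_{j+1}=0$. From (11) and (13), $8\eta_j\ge\mu-32\,n(Y_j)/\kappa_j$. Hence
$$u_{j+1}\le\frac{n(U_{j+1})}{\mu+\eta_j}\le\frac{n(U_{j+1})}\mu\Big(1-\frac{\eta_j}{2\mu}\Big)\le n(U_{j+1})\Big(0.95+2.1\,\frac{n(Y_j)}{\kappa_j}\Big).$$
Counts in disjoint cells are negatively correlated, and $n(Y_j)$ has conditional mean at most $e^{-5}\kappa_j$. So the right side has conditional mean at most $0.97\,\pi_{h-1}(U_{j+1})$.

It follows that the expectation of
$$\pi_h(U_{j+1})\,\mathbf 1\{\mathcal G_h,\ \pi_{h_j-k}(U_j)=0\}$$
shrinks by a factor of $0.97$ in each round of $I_j$. Consider the event that $\mathcal G_H$ holds, $U_j$ is extinct before $I_j$, and $U_{j+1}$ receives a sample in round $h_j$. Its probability is at most
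$$N\kappa_{j+1}\,0.97^{k-1}\le2^m\,0.97^{50m}\le2^{-m}.$$

The slab $U_1$ receives a sample in round 1 with probability at most $N\kappa_1=0.02$. Thus, with probability at least $0.97-m2^{-m}\ge0.9$, the event $\mathcal G_H$ holds and every $U_j$ is extinct before $I_j$. Since $H\in I_m$, (13) then gives $\mathrm{err}(\pi_H)\ge y_m\ge\kappa_m/32>\delta$. ∎

### D. Proof of Theorem 3

**Step 1: One round.** Condition on the past and put $Z_h(\xi)=\int\pi_{h-1}w\,dx\le1$. Use the brackets for $n=N$, keeping only those assigned to some policy. For a bracket $\bar\pi$, let
$$a(\bar\pi)=\|\sqrt{Z_h}(\sqrt{\bar\pi}-\sqrt{\nu_h})\|^2.$$
The inequality $z^w\le1+w(z-1)$ gives
$$\mathbb E_{\pi_{h-1}}(\bar\pi/\nu_h)^{w/2}\le1+\mathbb E_\rho Z_h\Big(\int\sqrt{\nu_h\bar\pi}-1\Big)\le1-\frac{a(\bar\pi)}2+\frac1{2N}.$$
Since $\nu_h\in\mathcal F$, the product of $(\bar\pi/\nu_h)^{w/2}$ over the sample is at least 1 for the bracket of $\pi_h$. By Markov's inequality and a union bound, this bracket has $a(\bar\pi)\le2\varepsilon_N$ with probability at least $1-\gamma/H$. As $\|\sqrt{\bar\pi}-\sqrt{\pi_h}\|^2\le1/N$, we obtain
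$$\|\sqrt{Z_h}(\sqrt{\pi_h}-\sqrt{\nu_h})\|^2\le6\varepsilon_N.$$

**Step 2: Telescoping.** Let $m_h=Z_1\cdots Z_h\,\pi_hw^{H-h}$. Then $m_{h-1}=Z_1\cdots Z_h\,\nu_hw^{H-h}$, so $\|\sqrt{m_h}-\sqrt{m_{h-1}}\|^2\le6\varepsilon_N$. Hence
$$\|\sqrt{m_H}-\sqrt{m_0}\|^2\le6H^2\varepsilon_N.$$
For each $\xi$, $m_H$ is proportional to $\pi_H$, and $m_0=\mathcal Z_H\pi_H^\star$. Apply the vector inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$ in $L^2(dx)$ for each $\xi$. With Lemma 1 this gives $\|\sqrt{\pi_H}-\sqrt{\pi_H^\star}\|^2\le24H^2M\varepsilon_N$. Now use (5). ∎

### E. Proof of Theorem 4

Because cells can become extinct, we track a smoothed divergence. Set
$$t=e^{-2-\sqrt H},\qquad\tilde\pi_h=(1-t)\pi_h+t\pi_h^\star,\qquad D_h=\mathbb E_\rho\,d_{\rm KL}(\pi_h^\star\|\tilde\pi_h).$$
The mixture is used only in the analysis, and $D_0=0$.

**Step 1: From the sample to the population.** By convexity and realizability, the derivative of (2) at $\pi_h$ towards $\pi_h^\star$ is nonpositive. For the bracket $\bar\pi\ge\pi_h$ with $n=N$, the function $y=w(\pi_h^\star/\bar\pi-1)>-1$ therefore satisfies $\sum_iy_i\le0$. Hence $\prod_i(1+ty_i)^{-1}\ge1$.

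For a fixed bracket, this product has conditional mean at most $\exp(-Nt\,\mathbb E_{\pi_{h-1}}[y/(1+ty)])$. So with probability at least $1-\gamma$, in every round,
$$\mathbb E_{\pi_{h-1}}\frac y{1+ty}\le\frac{\varepsilon_N-1/N}t.\tag{14}$$

**Step 2: Change of measure.** Let $\zeta(y)=(1+y)/(1+ty)\in(0,1/t)$ and $F(z)=\log z-t(z-1)$. Apply $\log z\le z-1$ at $z=\zeta\tilde\pi_{h-1}/\pi^\star_{h-1}$ and integrate against $\pi^\star_{h-1}$. This gives
$$\mathbb E_{\pi^\star_{h-1}}\log\zeta\le D_{h-1}+\mathbb E_{\tilde\pi_{h-1}}(\zeta-1).$$
Since $\zeta-1=(1-t)y/(1+ty)$, (14) implies
$$\mathbb E_{\pi^\star_{h-1}}F(\zeta(y))\le D_{h-1}+\frac{\varepsilon_N-1/N}t.$$

The function $F$ is concave and increasing on $(0,1/t]$, and $\zeta$ is concave. So $F\circ\zeta$ is concave, and it vanishes at $0$. As $w\in[0,1]$,
$$F(\zeta(y))\ge w\,F\big(\zeta(\pi^\star_h/\bar\pi-1)\big)=w\,F(1/\bar r),\qquad\bar r:=(1-t)\bar\pi/\pi^\star_h+t.$$
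Note that $w\pi^\star_{h-1}=(\mathcal Z_h/\mathcal Z_{h-1})\pi_h^\star$. The map $z\mapsto F(1/z)$ is $(1/t)$-Lipschitz on $[t,\infty)$. Replacing $\bar r$ by $r=\tilde\pi_h/\pi_h^\star$ therefore costs at most $1/(tN)$, and
$$\mathbb E_\rho\Big[\frac{\mathcal Z_h}{\mathcal Z_{h-1}}\int\pi_h^\star F(1/r)\,dx\Big]\le D_{h-1}+\frac{\varepsilon_N}t.\tag{15}$$

**Step 3: The recursion.** Let $\psi(r)=r-1-\log r$. For each $\xi$ we have $\int\pi_h^\star r=1$. Thus $\int\pi_h^\star\psi(r)=d_{\rm KL}(\pi_h^\star\|\tilde\pi_h)$, and
$$\int\pi_h^\star F(1/r)=\int\pi_h^\star\Big[\psi(r)-\frac{t(r-1)^2}r\Big].$$
The ratio
$$\frac{r\psi(r)}{(r-1)^2}=\int_0^1\frac{zr}{1-z+zr}\,dz$$
increases with $r$. For $r\ge t$ it is therefore at least $t\psi(t)\ge t(1+\sqrt H)$. It follows that
$$\int\pi_h^\star F(1/r)\ge\frac{d_{\rm KL}(\pi_h^\star\|\tilde\pi_h)}{1+H^{-1/2}}\ge0.$$
Now (15) yields
$$D_h\le(1+H^{-1/2})\,M_h\,(D_{h-1}+\varepsilon_N/t),$$
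so $D_H\le He^{2+2\sqrt H}\varepsilon_N\prod_hM_h$. Finally, (5) gives
$$(1-t)\,\mathrm{err}(\pi_H)\le\mathrm{err}(\tilde\pi_H)\le2\,\mathrm{err}(\pi_H^\star)+2D_H.$$
Lemma 1 and $t\le e^{-3}$ complete the proof. ∎

### F. Proof of Theorem 5

**Upper bounds.** Take $\gamma=0.1$ and $p=50H^3$. By (1), $\mathrm{err}(\pi_H^\star)\le\delta/6$ and $\log(1/\delta)\le\Lambda\alpha=\alpha^{-o(1)}$. It suffices to make the second term in Theorem 3 or 4 at most $\delta/2$. Solving for $N$ gives the stated upper bound on $N^\star_{\rm cl}$, and
$$\log(\delta N^\star)\le(1+o(1))\,d\,\mathcal H_H\log(1/\alpha)+2\sqrt H.\tag{16}$$

**Lower bounds.** We first use the usual needle example. An instance of probability $2\delta$ consists of two separated cubes of volumes $(2\alpha)^d$ and $1$, on which $f$ equals $0$ and $2\alpha$ respectively. The only other instance has $f=0$ on one cube. Let $\mathcal F$ consist of all policies that are constant on each cube. It is convex, closed and realizable.

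For $N=\lfloor(2\alpha)^{-d}/(20\delta)\rfloor$, round 1 misses the small cube with probability at least $0.9$. Giving it mass zero is then optimal in every round, and produces error $2\delta$. This proves the lower bound on $N^\star_{\rm cl}$, and the lower bound on $N^\star$ for $H=1$.

For $2\le H\le\log^4\Lambda$, Theorem 1 with arbitrarily large $q$ gives
$$\log(\delta N^\star)\ge(1-o(1))\,d\,\mathcal H_H\log(1/\alpha).$$
For $H$ above an absolute constant, Theorem 2 gives $\log(\delta N^\star)\ge\sqrt H/60$. The second term of (16) is negligible for bounded $H$, and the first is negligible for $H>\log^4\Lambda$. These bounds therefore match (16) up to a constant factor for all $H$.

If $H=O(\log^2(1/\alpha))$, then $\sqrt H=o(\mathcal H_H\log(1/\alpha))$. In that case the upper and lower bounds agree to leading order. ∎
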